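# Local Calibration Suffices for Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching must be chosen in a large graph from predicted edge weights. Multicalibration makes this safe, but existing guarantees audit the predictor against a solver that reads the whole graph. We ask how much of the graph an audit has to see. For maximum degree $\Delta$ and error $\varepsilon$ per node, we show that calibration on neighborhoods of radius $O(\varepsilon^{-1}\log\Delta\,\log^2(1/\varepsilon))$ suffices, whatever the size of the graph. One fixed decision rule then earns the predicted optimum and competes with every audited heuristic. Radius $\Omega(1/\varepsilon)$ is necessary, and so is radius $\Omega(\log\Delta/\log\log\Delta)$. The core of the proof is that a near-optimal point of the matching polytope of a general graph, odd-set constraints included, is a local function of this radius. As consequences, the calibrated predictor can be learned from bounded neighborhoods, and the matching number of a bounded-degree graph can be estimated with $2^{\tilde O(1/\varepsilon)}$ queries.

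## 1 Introduction

Many matching systems first predict the value of each candidate edge and then pass the predictions to a solver. The solver favors edges whose value is overestimated, so an accurate predictor can still produce a poor matching.

Colini Baldeschi et al. (2025) address this with multicalibration. They post-process a predictor until it is unbiased on the matchings chosen by a class $\mathcal C$ of heuristics, and also on the matching that the exact solver computes from the new predictions. The solver then performs nearly as well as every heuristic in $\mathcal C$.

The last of these tests is global: whether an edge belongs to it may depend on every prediction in the graph. The corrected predictor is therefore global too, and each training example is an entire labeled graph. Ordinary multicalibration, in contrast, audits an individual through its own features. This leaves a basic question. *How far from an edge must calibration look before the predictions can be trusted for matching?*

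For the exact solver, no radius $R=o(n)$ is enough. Take a cycle of even length $n$. Predict $0.51$ on one uniformly random edge and $0.5$ elsewhere, so the solver returns the perfect matching through the special edge. Let the predictions be correct at offsets $-R,\dots,R+1$ from that edge. Elsewhere, let the true weight be $0$ on the solver's edges and $1$ on the others. Each prediction is then unbiased given all predictions within distance $R$. Yet the solver earns $O(R)$, while a coin flip between the two perfect matchings earns about $n/4$.

### 1.1 Our Results

We show that a different rule, also fixed in advance, needs only a small radius. Consider $n$-node graphs of maximum degree $\Delta$, not necessarily bipartite, and let
$$R=O\big(\varepsilon^{-1}\log\Delta\,\log^2(1/\varepsilon)\big).$$

- **Matching is local.** There is a randomized rule that loses at most $\varepsilon n$ on every weighted graph and selects each edge with a probability depending only on its radius-$R$ neighborhood (Theorem 3.1). A multiplicative version holds for any range of weights.
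- **Local calibration suffices.** If the predictor is calibrated at radius $R$, this rule earns the predicted optimum up to $\varepsilon n$. It competes with all audited heuristics, and with all $R$-local rules without their being listed in advance (Theorem 3.2).
- **Learning is local.** The calibration that the rule needs can be learned from a number of bounded neighborhoods independent of $n$. For locally generated data, a single large graph suffices (Theorem 3.7).
- **The radius is nearly optimal in each parameter.** Every rule needs radius $\Omega(1/\varepsilon)$ when $\Delta=2$, and radius $\Omega(\log\Delta/\log\log\Delta)$ when $\varepsilon$ is a small constant (Theorem 4.1).

The construction lets each node form a posterior belief about its partner in the optimal matching and average that belief over $T$ radii. Averaged beliefs of adjacent nodes agree up to $O(\log\Delta/T)$, which settles the bipartite case.

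The main difficulty is the odd-set constraints. Each node lies in $\Delta^{\Theta(1/\varepsilon)}$ relevant odd sets, too many for a union bound at this radius. We build the solution in stages and show that the sets nearly tight at one stage are all certified, at the next, by a small random family of alternating paths.

### 1.2 Related Work

Multicalibration is due to Hébert-Johnson et al. (2018), and its weighted form to Gopalan et al. (2022). Zhao et al. (2021), Noarov et al. (2023), Globus-Harris et al. (2024) and Colini Baldeschi et al. (2025) obtain decision guarantees from unbiasedness on the optimizer's own output. Kiyani et al. (2026) study minimax decisions under partial calibration. These works do not ask how local the tests can be. The short arguments for Theorems 3.2 and 3.7 follow this line of work; the new ingredient is Theorem 3.1.

In distributed computing, near-optimal matchings in general graphs take $O(\varepsilon^{-3}\log\Delta/\log\log\Delta)$ rounds without weights (Bar-Yehuda et al., 2017) and $\tilde O(\varepsilon^{-3}\log\Delta)$ rounds with weights (Harris, 2019). Decomposition methods are nearly linear in $1/\varepsilon$ but pay a factor $\log n$ (Kuhn et al., 2016; Chang and Li, 2023). In bipartite graphs, a nearly linear dependence on $1/\varepsilon$ is known for streaming passes (Assadi et al., 2022) and for the exponent of local query complexity (Cohen and Roghani, 2026). For general graphs, the $n$-independent bounds we know of are at least quadratic in $1/\varepsilon$, even for estimating the optimal value (Yoshida et al., 2009). Lam and Sen (2025) study locality of the exact optimum under independent random weights.

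Our proofs borrow several ideas. Martingales of posteriors drive the agreement theorem of Aaronson (2005). Derakhshan et al. (2026) build local algorithms from conditional probabilities of a reference matching. The flow view of odd cuts goes back to Padberg and Rao (1982), and Ventura and Eisenbrand (2003) give a compact description of the perfect matching polytope near a vertex. Our second lower bound uses the cluster trees of Kuhn et al. (2016).

## 2 Preliminaries

**Instances and views.** An instance $I=(G,p)$ consists of a graph $G=([n],E)$ of maximum degree at most $\Delta\ge2$ and weights $p\in[0,1]^E$. Write $\mathrm{OPT}(I)$ for the maximum weight of a matching, and $p_v^*$ for the largest weight at $v$ (zero if $v$ is isolated). Since $E$ is a union of fewer than $2\Delta$ matchings,
$$\sum_e p_e\le2\Delta\,\mathrm{OPT},\qquad \sum_v p_v^*\le\min\{n,\,4\Delta\,\mathrm{OPT}\}.\tag{1}$$

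The *view* $B_r(v)$ lists all edges with an endpoint at distance less than $r$ from $v$, with node names and weights. We repeatedly use the following fact:
$$\text{if }\operatorname{dist}(u,v)\le d,\text{ then }B_{r+d}(v)\text{ determines }B_r(u).\tag{2}$$
A map $I\mapsto w(I)\in[0,1]^E$ is *$R$-local* if $w_{uv}$ is a measurable function of $u$, $v$, $B_R(u)$ and $B_R(v)$.

**Rules.** For $z\in\mathbb R_{\ge0}^E$, the *load* of $v$ is $\sum_w z_{vw}$. For $v\in S\subseteq[n]$, define the exit masses
$$\mathrm{ex}_z(v,S)=1-\sum_{w\in S}z_{vw},\qquad \mathrm{ex}_z(S)=\sum_{v\in S}\mathrm{ex}_z(v,S).$$
By Edmonds (1965), $z$ lies in the convex hull $\mathcal P(G)$ of the matchings if and only if all loads are at most $1$ and $\mathrm{ex}_z(S)\ge1$ for every odd set $S$. It suffices to check connected sets with $|S|\ge3$.

A *rule* is a map with $z(I)\in\mathcal P(G)$. It is executed by sampling a matching with marginals $z(I)$, which takes polynomial time given $z(I)$ (Schrijver, 2003). Under true weights $y$, it earns $\langle y,z(I)\rangle$ in expectation.

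**Calibration.** A pair $(x,y)$ is drawn from an arbitrary distribution $\mathcal D$. The context $x$ determines the graph $G$, initial predictions $\gamma\in[0,1]^E$, and a matching $M_c$ for each heuristic $c$ in a finite class $\mathcal C$. The true weights are $y\in[0,1]^E$. We identify matchings with their indicator vectors.

**Definition 2.1 (Local calibration).** A predictor $\hat\gamma$ is *$\alpha$-unbiased* on a random vector $w$ if $|\mathbb E\langle w,y-\hat\gamma\rangle|\le\alpha n$. It is *$(R,\alpha)$-locally calibrated* if it is $\alpha$-unbiased on $w(G,\hat\gamma)$ for every $R$-local map $w$.

For $\alpha=0$, this says that each prediction is the conditional mean of its edge's weight given the nearby predictions.

## 3 Learning Matchings with Locally Calibrated Predictions

### 3.1 Optimization Guarantees

**Theorem 3.1.** For all $n$, $\Delta$ and $\varepsilon,\delta\in(0,1/2)$, there is an $R$-local rule $z$ with
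$$R=O\Big(\frac{\log\Delta}{\varepsilon}\,\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta}\Big)$$
such that every instance satisfies
$$\langle p,z(I)\rangle\ge(1-\varepsilon)\,\mathrm{OPT}(I)-\delta\sum_vp_v^*.$$

By (1), the choice $\delta=\varepsilon/2$ gives additive error at most $\varepsilon n$. The choice $\delta=\varepsilon/(4\Delta)$ gives a $(1-2\varepsilon)$-approximation.

**Theorem 3.2.** Let $z$ and $R=O(\varepsilon^{-1}\log\Delta\log^2(1/\varepsilon))$ be given by Theorem 3.1 with $\delta=\varepsilon/2$. If $\hat\gamma$ is $(R,\alpha)$-locally calibrated, then
$$\mathbb E\langle y,z(G,\hat\gamma)\rangle\ge\mathbb E\,\mathrm{OPT}(G,\hat\gamma)-(\varepsilon+\alpha)n.$$
If $\hat\gamma$ is also $\alpha$-unbiased on every $M_c$, then
$$\max_{c\in\mathcal C}\mathbb E\langle y,M_c\rangle\le\mathbb E\langle y,z(G,\hat\gamma)\rangle+(\varepsilon+2\alpha)n.$$
The same comparison holds against every $R$-local rule applied to $\hat\gamma$.

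*Proof.* The map $z$ is $R$-local, so $\mathbb E\langle y,z\rangle\ge\mathbb E\langle\hat\gamma,z\rangle-\alpha n$. Theorem 3.1 gives the first claim. If $\hat\gamma$ is $\alpha$-unbiased on a random $w\in\mathcal P(G)$, then
$$\mathbb E\langle y,w\rangle\le\mathbb E\langle\hat\gamma,w\rangle+\alpha n\le\mathbb E\,\mathrm{OPT}(G,\hat\gamma)+\alpha n.$$
This gives the other two claims. ∎

The comparison with $\mathcal C$ uses only one local test, namely $z$ itself.

### 3.2 Construction of the Local Rule

**Reduction to a known distribution.** Round each positive weight down to a power of $1-\varepsilon/2$. This operation is local, loses a factor of at most $1-\varepsilon/2$, and leaves countably many instances. It remains to achieve the factor $1-\varepsilon/2$ on these.

An $R$-local map is now a point in a countable product of copies of $[0,1]$. Each instance imposes a closed condition on that point. By compactness, it suffices to treat a finite set $\mathcal I$ of instances, with $R$ independent of $\mathcal I$.

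The local maps that are feasible on $\mathcal I$ form a compact convex set. By the minimax theorem, it suffices to find, for each distribution $\mu$ on $\mathcal I$, such a map with
$$\mathbb E_\mu\langle p,z\rangle\ge(1-\varepsilon/2)\,\mathbb E_\mu\mathrm{OPT}-\delta\,\mathbb E_\mu\sum_vp_v^*.\tag{3}$$
By continuity in $\mu$, we may assume that $\mu$ has full support.

Fix such a $\mu$, and set
$$k=\lceil10/\varepsilon\rceil,\qquad\theta=3/k,\qquad K=2\ln(e\Delta),$$
$$\ell=\lceil\log_2(72k(k+1)^2/\delta)\rceil,\qquad T=\lceil k\ell(2K+1)\rceil,\qquad J=\lceil\log_{3/2}k\rceil.$$
Draw $I\sim\mu$, and let $M=M(I)$ be a maximum-weight matching. Independently, draw $\tau$ uniformly from $\{0,\dots,k-1\}$. Let $U_s$ be the set of nodes within distance $k$ of $s$.

**Witnesses for nearly tight sets.** The first lemma gives each node a short list of nodes and a distribution over matchings. Together, these capture every nearly tight odd set.

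**Lemma 3.3.** Let $z\in\mathcal P(G)$ have all loads at most $1-\theta$. For each node $s$ there are a set $L_s\subseteq U_s$ with $|L_s|\le4k$ and a distribution $\nu_s$ on matchings of $G[U_s]$. Both depend only on $s$, $G[U_s]$ and the restriction of $z$ to it, and they have the following property.

Let $S$ be a connected odd set with $|S|<k/3$ and $\mathrm{ex}_z(S)<3/2$. Then there is $s\in S$ such that, with probability greater than $1/6$, a matching $N\sim\nu_s$ contains a perfect matching of $S\setminus\{b\}$ for some $b\in S\cap L_s$.

*Proof.* Let $\nu_s$ be any distribution with marginals $z$ on $G[U_s]$. To define $L_s$, give each edge of $G[U_s]$ capacity $z_e$, and join each node to a new sink by an arc of capacity $\theta$. Among the maximum flows from $s$ to the sink, take one with least total flow on the edges of $G[U_s]$. Its value is at most $1$.

Any node that sends flow along an edge has a saturated sink arc, since otherwise a flow path could be shortened. Let $L_s$ consist of the nodes that send at least $\theta/12$ to the sink. Then $|L_s|\le12/\theta=4k$.

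*Choosing $s$.* We claim that some $s\in S$ satisfies
$$\mathrm{ex}_z(A)\ge1\quad\text{whenever }s\in A\subseteq S.\tag{4}$$
Otherwise $S$ is covered by subsets of exit mass less than $1$. Take such a cover of least total size. Exit mass is a cut function plus a nonnegative additive function, so
$$\mathrm{ex}_z(A\setminus A')+\mathrm{ex}_z(A'\setminus A)\le\mathrm{ex}_z(A)+\mathrm{ex}_z(A').$$
If two members of the cover intersected, one could be replaced by a smaller set. The cover is therefore a partition. One of its parts is odd, which contradicts $z\in\mathcal P(G)$.

*Locating the exit mass.* Fix $s$ satisfying (4), and note that $S\subseteq U_s$. Let $X\ni s$ be the source side of a minimum cut in its network. All sink arcs from $X$ are saturated, so $X\subseteq L_s$. Let $\kappa$ be the total capacity between $S\cap X$ and $S\setminus X$. By (4),
$$\sum_{v\in S\cap X}\mathrm{ex}_z(v,S)=\mathrm{ex}_z(S\cap X)-\kappa\ge1-\kappa.$$

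The flow saturates every edge leaving $X$. Hence at least $\kappa$ units enter $S\setminus X$, and none return to $X$. Let $g_v$ be the flow sent from $v\in S\setminus X$ to the sink or to nodes outside $S$. Then $\sum_v g_v\ge\kappa$. The bound on loads gives $g_v\le\mathrm{ex}_z(v,S)$. If $v\notin L_s$, then $v$ sends no flow along edges, so $g_v<\theta/12$. Consequently,
$$\sum_{v\in S\cap L_s}\mathrm{ex}_z(v,S)\ge1-\frac{|S|\theta}{12}>\frac{11}{12}.\tag{5}$$

*Sampling $N$.* Let $Y$ count the nodes of $S$ that $N$ does not match inside $S$. It is odd, and $\mathbb EY=\mathrm{ex}_z(S)<3/2$. Thus
$$\mathbb E[Y\mathbf 1_{Y\ge3}]\le\tfrac32\,\mathbb E[Y-1]<\tfrac34.$$
The left side of (5) is the expected number of these nodes that lie in $L_s$. So, with probability greater than $11/12-3/4=1/6$, there is exactly one such node and it lies in $L_s$. ∎

**Averaged beliefs.** The construction runs in stages $j=0,\dots,J-1$. Put $r_j=j(4T+3k+2)$. In stage $j$, let $a=r_j+2k+1$, and define for each node $v$ the random probability measure
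$$P_v(A)=\frac1T\sum_{i=1}^T\Pr\big(A\mid B_{a+4i}(v)\big).$$
For an edge $uv$, put
$$q_{uv}=\min\{P_u(uv\in M),\,P_v(uv\in M)\}.$$
All loads of $q$ are at most $1$.

**Path tests.** Fix a matching $N$ of $G[U_s]$ and a node $b\in U_s$. Remove from $N$ its edge at $b$, if there is one. In the union of the remaining matching with $M$, the component of $b$ is a path
$$b=v_0,\;w_0,\;v_1,\;w_1,\;\dots$$
with $v_iw_i\in M$ and $w_iv_{i+1}\in N$. All the nodes $v_i$ lie in $U_s$. Treating $(N,b)$ as fixed, define the events
$$O_v=\{v=v_i\text{ for some }i\le\tau\},\qquad A_{vv'}=\{(v,v')=(v_i,v_{i+1})\text{ for some }i<\tau\}.$$

For $A_{vv'}$ to occur, $v'$ must be the $N$-partner of a neighbor of $v$. There are at most $\Delta$ such nodes, all within distance $2$ of $v$. Summing over them, let
$$\Phi_v=\sum_{v'}\big(P_v(A_{vv'})-P_{v'}(A_{vv'})\big)_+.$$
Call $(N,b)$ *faulty* if $\Phi_v>1/k$ for some $v\in U_s$.

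> **Algorithm 1.** Set $z^0=0$. For $j=0,\dots,J-1$:
>
> 1. Compute the vector $q$ of stage $j$. Compute $L_s$ and $\nu_s$ from $z^j$ by Lemma 3.3.
> 2. Call $s$ *bad* if, with probability at least $1/6$ over $N\sim\nu_s$, some pair $(N,b)$ with $b\in L_s$ is faulty.
> 3. Set $z^{j+1}=\frac23z^j+\frac13(1-\theta)q$, and then set it to zero on all edges at bad nodes.
>
> Return $z^J$.### 3.3 Analysis of Algorithm 1

Let $\eta(t)=t\ln(e/t)$, with $\eta(0)=0$. By concavity,
$$\eta(t)\le t\ln D+1/D\qquad\text{for all }D\ge1.\tag{6}$$

We use the following inequality of Burkholder (1979). If $Z$ is a sum of increments of a nonnegative martingale of mean $\pi$, with predictable coefficients in $[-1,1]$, then $\Pr(|Z|\ge\lambda)\le2\pi/\lambda$ for all $\lambda>0$.

**Lemma 3.4 (Agreement).** Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{T+1}$ be a filtration on a finite probability space. Let $A_1,\dots,A_d$ be disjoint events, with $d\le\Delta$. Suppose the $\sigma$-fields $\mathcal G_i$ and $\mathcal G_{i,h}$ all lie between $\mathcal F_i$ and $\mathcal F_{i+1}$. Put
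$$\Psi=\sum_{h=1}^d\Big(\sum_{i=1}^T\big[\Pr(A_h\mid\mathcal G_i)-\Pr(A_h\mid\mathcal G_{i,h})\big]\Big)_+.$$
Then
$$\mathbb E\Psi\le2\sum_h\eta(\Pr A_h)\le K,\qquad\Pr\big(\Psi>\ell(2K+1)\big)\le2^{-\ell}\,\frac{\mathbb E\Psi}K.$$

*Proof.* Fix $h$, and let $\pi=\Pr A_h$. The conditional probabilities of $A_h$ along $\mathcal F_1,\mathcal G_1,\mathcal F_2,\mathcal G_2,\dots$ form a martingale in $[0,1]$. The sum of every second increment is
$$Z=\sum_i\big[\Pr(A_h\mid\mathcal G_i)-\Pr(A_h\mid\mathcal F_i)\big].$$
Orthogonality of increments gives $\mathbb EZ^2\le\pi$. Burkholder's inequality and $(t-1)_+\le t^2/4$ now give
$$\mathbb E|Z|\le\pi+\int_\pi^1\frac{2\pi}\lambda\,d\lambda+\frac\pi4\le2\eta(\pi).$$
The same bound holds for the sum $Z'$ defined with $\mathcal G_{i,h}$. Since $Z-Z'$ has mean zero, $\mathbb E(Z-Z')_+=\frac12\mathbb E|Z-Z'|\le2\eta(\pi)$. Summing over $h$ and using (6) with $D=\Delta$ proves the first claim.

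For the tail bound, let $\Psi(s,t)$ be defined like $\Psi$ with the inner sum over $s<i\le t$. It has three properties:

- As a process in $t$, it is a nonnegative submartingale for $(\mathcal F_{t+1})_t$.
- It is subadditive over consecutive intervals.
- It satisfies $\Psi(t-1,t)\le\sum_h\Pr(A_h\mid\mathcal G_t)\le1$.

Let $t_0=0$, and let $t_{m+1}$ be the first $t>t_m$ with $\Psi(t_m,t)>2K$. Each resulting interval contributes at most $2K+1$. Hence $\Psi>\ell(2K+1)$ implies that $t_\ell$ exists.

By Doob's maximal inequality, $t_1$ exists with probability at most $\mathbb E\Psi/(2K)$. Conditionally on $\mathcal F_{t_m+1}$, the first claim applies to the remaining sum. So each further stopping time exists with conditional probability at most $1/2$. ∎

A single path test certifies all the sets that its matching fits, however many there are.

**Lemma 3.5.** Suppose $(N,b)$ is not faulty. Let $b\in S\subseteq U_s$ with $|S|\ge3$, and suppose $N$ contains a perfect matching of $S\setminus\{b\}$. Then $\mathrm{ex}_{(1-\theta)q}(S)\ge1$.

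*Proof.* For $v\in S$, let $E_v$ be the event that $M$ does not match $v$ inside $S$. Suppose $v=v_i$ and $E_v$ fails. Then $w_i\in S\setminus\{b\}$, so $v_{i+1}$ exists and lies in $S\setminus\{b\}$. Therefore
$$O_v\subseteq E_v\cup\{v=v_\tau\}\cup\bigcup_{v'\in S\setminus\{b\}}A_{vv'}.$$
Since $\tau$ is independent of the instance, $P_v(v=v_\tau)\le1/k$. Also, $P_b(O_b)=1$. For fixed $v'\ne b$, the events $A_{vv'}$ are disjoint subsets of $O_{v'}$.

With double sums over $v\in S$ and $v'\in S\setminus\{b\}$, these facts give
$$1+\sum_{v,v'}P_{v'}(A_{vv'})\le\sum_{v\in S}P_v(O_v)\le\sum_{v\in S}P_v(E_v)+\frac{|S|}k+\sum_{v,v'}P_v(A_{vv'}).$$
Every $\Phi_v$ is at most $1/k$, so $\sum_{v\in S}P_v(E_v)\ge1-2|S|/k$. By the definition of $q$, we have $\mathrm{ex}_q(v,S)\ge P_v(E_v)$. Hence
$$\mathrm{ex}_{(1-\theta)q}(S)=\theta|S|+(1-\theta)\,\mathrm{ex}_q(S)\ge1+\frac{3(|S|-1)-2|S|}k\ge1.\qquad∎$$

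We will maintain the following invariant.

**($\mathrm I_j$)** On every instance in $\mathcal I$, the vector $z^j$ lies in $\mathcal P(G)$ and has loads at most $1-\theta$. For either endpoint $u$ of an edge $e$, the view $B_{r_j}(u)$ determines $z^j_e$.

**Lemma 3.6.** Assume ($\mathrm I_j$). In stage $j$, every node $s$ satisfies
$$\Pr\big(s\text{ is bad}\mid B_{r_j+k+1}(s)\big)\le\delta/3.$$

*Proof.* Condition on a value of this view. By (2), this fixes $G[U_s]$, $L_s$ and $\nu_s$. For every $v\in U_s$, the conditioning event is determined by $B_a(v)$. Conditioning therefore leaves the posteriors that define $P_v$ unchanged.

Fix $N$, $b$ and $v\in U_s$. Apply Lemma 3.4 to the disjoint events $(A_{vv'})_{v'}$, with
$$\mathcal F_i=\sigma(B_{a+4i-2}(v)),\qquad\mathcal G_i=\sigma(B_{a+4i}(v)),\qquad\mathcal G_{i,v'}=\sigma(B_{a+4i}(v')).$$
The required inclusions follow from (2), since $\operatorname{dist}(v,v')\le2$. Here $\Psi=T\Phi_v$, and $T/k\ge\ell(2K+1)$. A union bound over $v$ gives
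$$\Pr\big((N,b)\text{ is faulty}\big)\le2^{-\ell}\,\frac2K\sum_{v,v'}\eta(\Pr A_{vv'}).$$

At most $k$ of the events $A_{vv'}$ occur simultaneously, and there are at most $\Delta|U_s|\le\Delta^{k+2}$ of them. By (6) with $D=\Delta^{k+2}$,
$$\sum_{v,v'}\eta(\Pr A_{vv'})\le k(k+2)\ln\Delta+1\le(k+1)^2K/2.$$
Thus $(N,b)$ is faulty with probability at most $2^{-\ell}(k+1)^2$. Take a union bound over $b\in L_s$, average over $N\sim\nu_s$, and apply Markov's inequality. The node $s$ is bad with probability at most $6\cdot4k\cdot2^{-\ell}(k+1)^2\le\delta/3$. ∎

*Proof of Theorem 3.1.* The invariant holds for $z^0$. Assume ($\mathrm I_j$).

*Locality.* The measure $P_v$ is determined by $B_{a+4T}(v)$. Whether $s$ is bad is therefore determined by $B_{a+4T+k}(s)$. So either endpoint of $e$ determines $z_e^{j+1}$ at radius $a+4T+k+1=r_{j+1}$.

*Feasibility.* All loads of $z^{j+1}$ are at most $1-\theta$. Let $S$ be a connected odd set with $|S|\ge3$. Exit mass is affine in the vector, and it can only increase when entries are set to zero. There are four cases.

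1. If $|S|\ge k/3$, the exit mass of $S$ is at least $\theta|S|\ge1$.
2. If $\mathrm{ex}_{z^j}(S)\ge3/2$, the term $\frac23\mathrm{ex}_{z^j}(S)$ already contributes $1$.
3. If $S$ contains a bad node, that node alone has exit mass $1$.
4. Otherwise, take $s\in S$ from Lemma 3.3. Since $s$ is not bad, some pair $(N,b)$ supplied by that lemma is not faulty. Lemma 3.5 gives $\mathrm{ex}_{(1-\theta)q}(S)\ge1$, and we also have $\mathrm{ex}_{z^j}(S)\ge1$.

In each case $\mathrm{ex}_{z^{j+1}}(S)\ge1$. This proves ($\mathrm I_{j+1}$).

*Value.* Condition on the event that $uv$ is an edge with a given weight. The views of both endpoints determine this event. Let $\pi$ be the conditional probability that $uv\in M$. Lemma 3.4 with a single event, followed by (6), bounds the conditional mean of $q_{uv}$ below by
$$\pi-\frac{2\eta(\pi)}T\ge\pi-\frac2T\Big(\pi\ln\Delta+\frac1\Delta\Big).$$
Multiply by the weight, average, sum over pairs, and use (1):
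$$\mathbb E\langle p,q\rangle\ge\Big(1-\frac{2\ln\Delta+4}T\Big)\mathbb E\,\mathrm{OPT}\ge\Big(1-\frac1k\Big)\mathbb E\,\mathrm{OPT}.$$

Clearing the edges at a bad node $s$ costs at most $p_s^*$, which is determined by the view in Lemma 3.6. Hence
$$\mathbb E\langle p,z^{j+1}\rangle\ge\frac23\,\mathbb E\langle p,z^j\rangle+\frac13\Big(1-\frac4k\Big)\mathbb E\,\mathrm{OPT}-\frac\delta3\,\mathbb E\sum_sp_s^*.$$
Since $(2/3)^J\le1/k$ and $5/k\le\varepsilon/2$, iterating gives (3) for $z^J$. The radius is $r_J=O(Jk\ell K)$, as claimed. ∎

### 3.4 Iterative Boosting with Local Tests

Let $z$ be an $R$-local rule with additive error $\varepsilon n/2$, and put $\alpha=\varepsilon/4$. We use the standard boosting procedure with the tests
$$\mathcal W=\{M_c:c\in\mathcal C\}\cup\{z(G,\hat\gamma)\}.$$

> **Algorithm 2.** Start from $\hat\gamma=\gamma$. Estimate the bias $\mathbb E\langle w,y-\hat\gamma\rangle/n$ of each $w\in\mathcal W$. If some estimate $b$ has $|b|>3\alpha/4$, add $\alpha\operatorname{sign}(b)\,w$ to $\hat\gamma$, clip to $[0,1]$, and repeat. Otherwise return $\hat\gamma$.

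A *labeled neighborhood of radius $\rho$* is obtained by drawing $(x,y)\sim\mathcal D$ and a uniform node $v$. It records $y$ on the edges at $v$, and records $G$, $\gamma$ and the matchings $M_c$ within distance $\rho$ of $v$.

**Theorem 3.7.** There is $\rho_0=O(\Delta R/\varepsilon^2)$ for which the following holds. Suppose Algorithm 2 is given either:

- **(a)** $O(\Delta\varepsilon^{-4}\log(2|\mathcal C|/\xi))$ independent labeled neighborhoods of radius $\rho_0$; or
- **(b)** one labeled graph with $n\ge\Delta^{O(\rho+\rho_0)}\log(2|\mathcal C|/\xi)$, where $G$ is fixed and each of $\gamma_e$, $y_e$ and $\mathbf 1_{e\in M_c}$ is a function of independent node variables within distance $\rho$ of $e$.

Then, with probability at least $1-\xi$, the output has mean square error at most that of $\gamma$, and
$$\max_{c\in\mathcal C}\mathbb E\langle y,M_c\rangle\le\mathbb E\langle y,z(G,\hat\gamma)\rangle+\varepsilon n.$$
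Moreover, $\hat\gamma_e$ depends only on $G$, $\gamma$ and the matchings $M_c$ within distance $\rho_0$ of $e$.

*Proof.* Suppose all estimates have error at most $\alpha/4$. Every test satisfies $\|w\|_2^2\le n/2$. Each update therefore reduces $\mathbb E\|y-\hat\gamma\|_2^2$ by at least $\alpha^2n-\alpha^2n/2$. This potential starts at no more than $\Delta n/2$, so there are at most $t=\Delta/\alpha^2$ updates.

Each update adds $O(R)$ to the radius of $\hat\gamma$. At termination all biases are at most $\alpha$ in absolute value, and the proof of Theorem 3.2 applies.

Over all possible sequences of at most $t$ updates, there are $(2|\mathcal C|+2)^{O(t)}$ biases to estimate. Each is the expectation, for a uniform node $v$, of
$$\tfrac12\sum_{e\ni v}w_e(y_e-\hat\gamma_e)\in[-\tfrac12,\tfrac12].$$
Hoeffding's inequality and a union bound give (a). For (b), average this quantity over all nodes. Changing one node variable affects at most $\Delta^{O(\rho+\rho_0)}$ terms. McDiarmid's inequality and the same union bound finish the proof. ∎

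## 4 Lower Bounds on the Radius

The following bounds apply to all rules, including rules that read the whole instance and know $\mathcal D$.

**Theorem 4.1.** For every $R\ge1$ there are distributions, with arbitrarily large $n$, with the following properties. The predictor $\hat\gamma\equiv1/2$ is $(R,0)$-locally calibrated and is $0$-unbiased on a heuristic $M_c$. Yet every rule applied to $(G,\hat\gamma)$ earns at most $\mathbb E\langle y,M_c\rangle-\varepsilon n$. One may take either:

- **(a)** $\Delta=2$ and $\varepsilon=1/(32R+48)$; or
- **(b)** $\Delta=(1000(R+2))^{R+5}$ and $\varepsilon=1/50$.

In both constructions, the randomness defining $M_c$ is part of the context. It could, for instance, be encoded in the initial predictor $\gamma$.

*Proof of (a).* Let $L=2R+3$, and let $n$ be a multiple of $2L$. With equal probability, $G$ is a disjoint union of $L$-cycles or a disjoint union of $2L$-cycles, with uniformly random node names. Let $M_c$ be a uniformly random maximum matching.

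In the first case, set $y\equiv3/4$. In the second, set $y=\frac14+\frac1{4L}$ on $M_c$ and $y=\frac14-\frac1{4L}$ elsewhere. Given $G$, the mean of each weight is $3/4$ or $1/4$, respectively. Each edge view is equally likely in the two cases, so $\hat\gamma$ is locally calibrated. Its bias on $M_c$ is
$$\frac12\Big[\frac14\cdot\frac{n(L-1)}{2L}+\Big(\frac1{4L}-\frac14\Big)\frac n2\Big]=0.$$
No rule beats $M_c$ in the first case, and every rule loses at least $n/(8L)$ to it in the second. The overall gap is at least $n/(16L)$. ∎

*Proof of (b).* We use a Poisson version of the cluster trees of Kuhn et al. (2016). Put $t=R+2$ and $\beta=1000t$.

*Types.* Consider words over $\{1,\dots,t\}$ in which no letter $i$ is immediately followed by $i+1$. Define $\operatorname{lev}(\emptyset)=0$ and $\operatorname{lev}(wi)=\max\{\operatorname{lev}(w)+1,i\}$. The *types* are the words of level at most $t$.

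Assign types to nodes independently, with probabilities proportional to $\beta^{-|w|}$. The probability of a nonempty type is at most $2t/\beta=1/500$. Include edges independently, with probabilities of order $1/n$ chosen so that, as $n\to\infty$, a node of type $w$ has on average:

- $\beta$ neighbors of type $w$, which we call port $0$;
- $\beta^{i+1}$ neighbors of type $wi$, whenever this is a type, which we call port $i$.

A node of type $wi$ then has on average $\beta^{i+2}$ neighbors of type $w$; call this its port $i+1$. Thus port $i$ always has rate $\beta^{i+1}$. Every type of level less than $t$ has exactly the ports $0,\dots,t$.

As $n\to\infty$, the two sides of an edge with given endpoint types converge locally to independent multitype Poisson branching trees with these rates (Bollobás et al., 2007).

*Indistinguishability.* Write $w\sim_hw'$ if $w=us$ and $w'=u's$, where $u$ and $u'$ have level at most $h$, and $s$ is empty or begins with a letter greater than $h$. For $h<t$, such types have the same ports, and corresponding ports lead to types related by $\sim_h$ or $\sim_{h+1}$. To check this, consider two cases.

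- If $s$ is nonempty, the two words have the same level and the same last letter. Each port makes the same change to $s$.
- If $s$ is empty, ports $i\le h+1$ lead to words of level at most $h+1$. Ports $i>h+1$ append $i$ to both words.

By induction on $r$, if $w\sim_hw'$ and $h+r\le t$, then their depth-$r$ trees, with types erased, have the same law. In particular, the types $\emptyset$ and $(1)$ have the same law to depth $R+1$.

Now delete all edges at nodes of degree greater than $\Delta=\beta^{t+3}$. The survival of an edge and its new radius-$R$ view are functions of its old radius-$(R+1)$ view.

Call a surviving edge *plain* if both endpoints have type $\emptyset$. For an isomorphism class $\sigma$ of edge views, let $a_\sigma$ and $b_\sigma$ be the expected numbers of plain and other edges with that view. Edges between types $\emptyset$ and $(1)$ are asymptotically $2\beta$ times as numerous as plain edges, with the same limiting law of views.

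Call $\sigma$ *good* if $b_\sigma>0$ and $b_\sigma\ge a_\sigma$. There are finitely many classes, so the expected number of plain edges whose view is not good is $o(n)$.

*The heuristic and the weights.* Mark each plain edge independently with probability $1/\beta$. Let $M_c$ consist of the marked edges with no marked neighbor. Before the deletions there are asymptotically at least $0.499n$ marked edges, each isolated with probability tending to $e^{-2}$. By Markov's inequality, the deletions remove less than a $0.01$ fraction of the marked edges. Hence $\mathbb E|M_c|\ge0.05n$ for large $n$.

On edges whose view is not good, set $y=1/2$. On plain edges with a good view, set $y=1/2$ if the edge is in $M_c$, and $y=0$ otherwise. On the other edges with a good view $\sigma$, set
$$y=\frac12+\frac{a'_\sigma}{2b_\sigma},$$
where $a'_\sigma\le a_\sigma$ is the expected number of plain edges with view $\sigma$ outside $M_c$.

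These weights lie in $[0,1]$ and have mean $1/2$ in every class. Node names are exchangeable, so $\hat\gamma$ is $(R,0)$-locally calibrated. It is exact on $M_c$, which earns at least $0.025n$.

Finally, consider any rule. In expectation it earns at most $n/500$ from edges that are not plain, since each uses a node of nonempty type. Given the graph and the types, a plain edge with a good view has mean weight at most $1/(2\beta)$. The rule therefore earns at most $n/500+n/(4\beta)+o(n)<0.005n$. ∎

## 5 Other Models

**Bipartite graphs.** Here the load constraints describe $\mathcal P(G)$, so the vector $q$ from a single stage is already feasible. The value calculation in Section 3.3 needs only $T=O(\varepsilon^{-1}\log\Delta)$. Radius $O(\varepsilon^{-1}\log\Delta)$ therefore gives a multiplicative $(1-\varepsilon)$-approximation, for any range of weights.

**Anonymous networks.** For additive error $O(\varepsilon n)$, one finite table serves all graph sizes. Round the weights down to multiples of $\varepsilon$, and average the rule of Theorem 3.1 over all renamings of the nodes. Its value on an edge then depends only on the isomorphism class of the view, and there are finitely many classes. Take a convergent subsequence of these tables as $n\to\infty$. Padding an instance with isolated nodes changes neither feasibility nor the inequality of Theorem 3.1, so the limit table works on every instance.

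Consequently, anonymous nodes with unbounded messages can deterministically compute a point of $\mathcal P(G)$ within $\varepsilon n$ of optimal in $O(\varepsilon^{-1}\log\Delta\log^2(1/\varepsilon))$ rounds.

**Estimating the optimum.** Sample $O(\varepsilon^{-2})$ nodes $v$, explore their neighborhoods, and average $\frac n2\sum_{e\ni v}p_ez_e$. With probability at least $2/3$, this estimates $\mathrm{OPT}$ within $2\varepsilon n$. For every fixed $\Delta$ it uses
$$2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$$
adjacency-list queries. The best exponent we know of for general graphs is the $O(\varepsilon^{-2})$ of Yoshida et al. (2009). Cohen and Roghani (2026) obtain $\Delta^{O(1/\varepsilon)}$ queries for bipartite graphs. Both have a better dependence on $\Delta$ than ours.

## 6 Limitations

The lower bounds treat $\varepsilon$ and $\Delta$ separately. We do not prove that the product $\varepsilon^{-1}\log\Delta$ is necessary. Gaps of $\log^2(1/\varepsilon)$ and $\log\log\Delta$ remain in the respective parameters. The results concern sparse candidate graphs; on a complete graph, radius two already reveals everything.

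The rule comes from a minimax argument. For fixed $\Delta$ and $\varepsilon$ it is a finite table, but the table is very large, as is the graph size required in Theorem 3.7(b). Only the selection probabilities are local, and sampling an actual matching from them is a global step. This is enough for calibration, but we do not obtain a distributed algorithm for integral matchings at the same radius.
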